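\documentclass[reqno,12pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}\,}
\newcommand{\Prob}{\mathbf{P}}

\begin{document}

\title[A short proof of the Eliseeva--Zaitsev inequality]
{A short proof of the Eliseeva--Zaitsev inequality
in the Littlewood--Offord problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Eliseeva and Zaitsev bounded the concentration function of a sum
of independent identically distributed real random variables, with
weights in $\R^d$, through the concentration function of a
symmetric infinitely divisible distribution. We give a short
self-contained proof of their inequality, under the same
assumptions and with the explicit constant~$7^d$. It rests on the
formula for the Gaussian characteristic function and one
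application of Jensen's inequality. The argument also gives a later
inequality of G\"otze and Zaitsev.
\end{abstract}

\maketitle

Consider independent copies $X_1,\ldots,X_n$ of a real random
variable~$X$ and a collection $a=(a_1,\ldots,a_n)$ of vectors
in~$\R^d$. Write $F_a$ for the distribution of the weighted sum
$S_a=\sum_{k=1}^n X_ka_k$. The concentration function of a
probability distribution $W$ on~$\R^d$ is
\[
Q(W,\tau)=\sup_{x\in\R^d}W\{x+\tau B\},\qquad \tau>0,
\]
where $B$ is the closed Euclidean ball of radius $1/2$ about the
origin. The Littlewood--Offord problem asks how $Q(F_a,\tau)$
depends on the weights. It originates in the work of Littlewood and
Offord~\cite{LO} on real roots of random polynomials. Fourier
methods were brought to it by Hal\'asz~\cite{Hal}, and the later
development, including the applications to random matrices, is
surveyed by Nguyen and Vu~\cite{NV}. Our purpose is to simplify the
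proof of the main theorem of Eliseeva and
Zaitsev~\cite[Theorem~1]{EZ}, which allows one to replace $F_a$ in
this problem by an infinitely divisible distribution.

We keep the notation of~\cite{EZ}. Thus $\mathcal L(Y)$ is the
distribution of~$Y$, and $G=\mathcal L(X-X')$, where $X'$ is an
independent copy of~$X$. The unit mass at $y$ is~$E_y$, and
$\widehat W$ is the characteristic function of~$W$. For vectors,
$\langle\,\cdot\,,\,\cdot\,\rangle$, $\|\cdot\|$ and $|\cdot|$ are
the scalar product, the Euclidean norm and the maximum norm. The
sign $\ll_d$ stands for an inequality up to a factor depending only
on~$d$. As in~\cite{EZ}, $\lfloor u\rfloor$ is the greatest integer
\emph{strictly} less than~$u$. In particular,
\begin{equation}\label{floor}
1+\lfloor u\rfloor\ge\max\{1,u\}\ge(2+u)/3,\qquad u>0.
\end{equation}

For $z\in\R$ and $\lambda\ge0$, let $H_z^\lambda$ be the symmetric
infinitely divisible distribution on~$\R^d$ given by
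\begin{equation}\label{H}
\widehat H_z^\lambda(t)=\exp\Big(-\frac\lambda2\sum_{k=1}^n
\big(1-\cos(z\langle t,a_k\rangle)\big)\Big).
\end{equation}
The distribution $H_1^\lambda$ is compound Poisson, with jump
intensity measure $\frac\lambda4\sum_{k}(E_{a_k}+E_{-a_k})$. If
$\mathcal L(Y)=H_1^\lambda$, then $\mathcal L(zY)=H_z^\lambda$ and
$\Prob(Y=0)\ge e^{-\lambda n/2}$.

The following statement is the theorem of Eliseeva and Zaitsev,
with $7^d$ in place of their unspecified constant depending on~$d$.

\begin{theorem}\label{main}
Let $V$ be a Borel measure on\/ $\R$ such that $V\le G$ on all
Borel sets and $\lambda=V\{\R\}>0$. Put $F=\lambda^{-1}V$. Then, for
all $\varepsilon,\tau>0$,
\begin{equation}\label{EZ}
Q(F_a,\tau)\le 7^d\,Q(H_1^\lambda,\varepsilon)\,
\exp\bigg(d\int_{\R}\log\big(1+\lfloor\tau(\varepsilon|z|)^{-1}
\rfloor\big)\,F\{dz\}\bigg).
\end{equation}
\end{theorem}

The integrand is understood to be $+\infty$ at $z=0$. It vanishes
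for $|z|\ge\tau/\varepsilon$, so the restriction of $G$ to this set,
taken as~$V$, gives the case needed in the applications~\cite{EGZ}.

\begin{corollary}\label{cor}
Let $\varepsilon,\tau>0$ and
$p=G\{z:|z|\ge\tau/\varepsilon\}>0$. Then
\[
Q(F_a,\tau)\le 7^d\,Q(H_1^{p},\varepsilon).
\]
\end{corollary}

A different choice of one auxiliary function in our proof leads to
the next result.

\begin{theorem}\label{second}
For $V$, $\lambda$ and $F$ as in Theorem~$\ref{main}$ and all
$\tau>0$,
\begin{equation}\label{GZ}
Q(F_a,\tau)\le
7^d\exp\bigg(\int_{\R}\log Q(H_z^\lambda,\tau)\,F\{dz\}\bigg)
\le 7^d\int_{\R}Q(H_z^\lambda,\tau)\,F\{dz\}.
\end{equation}
\end{theorem}

Apart from the value of the constant, the bound by the last
integral is the theorem of G\"otze and Zaitsev~\cite[Theorem~1]{GZ},
and the intermediate bound is implicit in~\cite{EZ} and~\cite{GZ}.

Let us compare our argument with the earlier ones. The proof
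in~\cite{EZ} quotes three results on concentration functions. The
first is Ess\'een's inequality~\cite{Ess},
\[
Q(W,\tau)\ll_d\tau^d\int_{|t|\le1/\tau}|\widehat W(t)|\,dt.
\]
The second is its converse for $\widehat W\ge0$, for which see
Arak~\cite{Arak} when $d=1$ and Zaitsev~\cite{Zai} in general. The
third is the change of scale
$Q(W,\tau)\ll_d(1+\lfloor\tau/\varepsilon\rfloor)^d\,Q(W,\varepsilon)$.
These results are joined by a H\"older inequality for a continuum of
factors, which is established for discrete $F$ and then extended by
weak approximation. The proof in~\cite{GZ} takes the same route and
applies Jensen's inequality at the end.

The proof below needs none of the three quoted results and no
approximation of~$F$. Since a Gaussian function is itself a
characteristic function, the passage to Fourier transforms and the
return from them are both instances of Fubini's theorem. After the
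return, we sum the Gaussian function over cubes of
diameter~$\varepsilon$. This one sum does the work of the converse
inequality and of the change of scale together. In place of the
H\"older step we apply Jensen's inequality at each fixed~$t$, having
first divided by the bound which the sum provides.

The individual devices are known, and our contribution is the way
they are combined. The Gaussian substitute \eqref{smooth} for
Ess\'een's inequality is used by Friedland and
Sodin~\cite[Section~2]{FS}, who also compare a Gaussian sum with an
integral, and by Tao and Vu~\cite[Lemmas~4.2 and~4.3]{TV}, who also
return from the Fourier side to an auxiliary random walk. A Gaussian
form of the converse inequality appears in~\cite{CJMS}. The
symmetrization bound \eqref{sym} is classical, and this step is the
same as in~\cite{EZ}. Jensen's inequality at fixed~$t$, without the
division, occurs in~\cite{FS} and in the proof of
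Corollary~\ref{cor} (with an unspecified constant) in~\cite{EGZ}.
Normalizing before using convexity is the idea of the textbook proof
of H\"older's inequality.

\medskip

\noindent{\bf Proof of Theorem~\ref{main}.}
Since $Q(H_1^\lambda,\varepsilon)>0$, we may assume that the
integral in \eqref{EZ} is finite. In particular, $F\{0\}=0$. Take
$Y$, $Z$, $T$ independent of each other and of~$S_a$, where
$\mathcal L(Y)=H_1^\lambda$, $\mathcal L(Z)=F$, and $T$ is the
Gaussian vector in $\R^d$ with characteristic function
\[
g(x)=\E e^{i\langle T,x\rangle}=\exp\big(-\pi d\,\|x\|^2/\tau^2\big).
\]
Write $h=\widehat H_1^\lambda$ and put
\[
w(z)=3^d\big(1+\lfloor\tau(\varepsilon|z|)^{-1}\rfloor\big)^d\,
Q(H_1^\lambda,\varepsilon),\qquad A=\exp\big(\E\log w(Z)\big).
\]
As $3e^{\pi/4}<7$, it is enough to show that
$Q(F_a,\tau)\le e^{\pi d/4}A$.

We have $g\ge e^{-\pi d/4}$ on $\tau B$. Hence, for every
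$x\in\R^d$,
\begin{equation}\label{smooth}
\begin{split}
e^{-\pi d/4}\,\Prob(S_a\in x+\tau B)&\le\E g(S_a-x)\\
&=\E e^{-i\langle T,x\rangle}\widehat F_a(T)\le\E|\widehat F_a(T)|.
\end{split}
\end{equation}

Next, fix $z\ne0$ and let $u=\tau(\varepsilon|z|)^{-1}$. Partition
$\R^d$ into the cubes $\varepsilon d^{-1/2}(j+[0,1)^d)$,
$j\in\mathbf Z^d$. Each of them lies in a translate
of~$\varepsilon B$, and so contains $Y$ with probability at most
$Q(H_1^\lambda,\varepsilon)$. For $y$ in the cube with index $j$ we
have $g(zy)\le\prod_{l=1}^d e^{-\pi m_l^2/u^2}$, where
$m_l=\min\{|j_l|,|j_l+1|\}$ takes each value $0,1,2,\ldots$ twice as
$j_l$ runs over~$\mathbf Z$. Moreover,
\[
2\sum_{m=0}^\infty e^{-\pi m^2/u^2}
\le2+2\int_0^\infty e^{-\pi s^2/u^2}\,ds=2+u.
\]
Summing over the cubes and using \eqref{floor}, we get
\begin{equation}\label{cubes}
\E h(zT)=\E e^{iz\langle T,Y\rangle}=\E g(zY)
\le(2+u)^d\,Q(H_1^\lambda,\varepsilon)\le w(z).
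\end{equation}

It remains to link \eqref{smooth} with \eqref{cubes}. The identity
$|\E e^{isX}|^2=\int\cos(sz)\,G\{dz\}$, the inequality
$v\le e^{v-1}$ and the assumption $G\ge\lambda F$ give
\begin{equation}\label{sym}
\begin{split}
|\widehat F_a(t)|&\le\exp\Big(-\frac12\sum_{k=1}^n\int_{\R}
\big(1-\cos(z\langle t,a_k\rangle)\big)\,G\{dz\}\Big)\\
&\le\exp\big(\E\log h(Zt)\big).
\end{split}
\end{equation}
Here $\log h$ is bounded and $\log w(Z)$ is integrable. Therefore,
by Jensen's inequality, for every $t\in\R^d$,
\begin{equation}\label{jensen}
|\widehat F_a(t)|\le A\,\exp\Big(\E\log\frac{h(Zt)}{w(Z)}\Big)
\le A\;\E\frac{h(Zt)}{w(Z)}.
\end{equation}
Integrate \eqref{jensen} with respect to $\mathcal L(T)$. By
Fubini's theorem and \eqref{cubes},
\begin{equation}\label{end}
\E|\widehat F_a(T)|\le A\int_{\R}\frac{\E h(zT)}{w(z)}\,F\{dz\}\le A.
\end{equation}
Together with \eqref{smooth}, this proves \eqref{EZ}. $\square$

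\medskip

\noindent{\bf Proof of Theorem~\ref{second}.}
Now let $w(z)=3^d\,Q(H_z^\lambda,\tau)$, and again put
$A=\exp(\E\log w(Z))$. The function $w$ is non-increasing in $|z|$
and lies between $3^de^{-\lambda n/2}$ and $3^d$, so $\log w(Z)$ is
integrable for any~$F$. The bound $\E h(zT)\le w(z)$ is trivial for
$z=0$, and for $z\ne0$ it is \eqref{cubes} with
$\varepsilon=\tau/|z|$. Thus \eqref{jensen} and \eqref{end} hold for
this~$w$, and \eqref{smooth} yields the first inequality
in~\eqref{GZ}. The second is Jensen's inequality. $\square$

\end{document}
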